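\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,mathtools,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\vol}{\mathbf{Vol}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}

\title{A Short Convergence Proof for Learning from Directional Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
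\maketitle

\begin{abstract}
This paper gives a short convergence proof for the algorithm of Jin, Murphey, Lu, and Mou, which learns $r$ cost weights from human directional corrections. Their main theorem states that a search box in $[-R,R]^r$ shrinks to volume $(2\epsilon)^r$ within $K=r\log(R/\epsilon)/(-\log(1-1/r))$ iterations. We show that this statement is false for $r=2$, so it has no proof in its full generality. We prove instead that, for every $r$ and $\epsilon$, the algorithm stops within $r\log(eR/(2\epsilon))/(\log 2-\frac12)$ iterations, rounded up. This bound is linear in $r$, whereas $K$ is quadratic. The original bound follows whenever $r\geq 8$ and $\epsilon\leq R/2$, and it holds up to a factor of $7$ for all $r\geq2$ and $\epsilon<R$. The main step is a new half-page proof that a central cut multiplies the volume of the largest inscribed ellipsoid by at most $\sqrt e/2$, the sharp constant conjectured by Khachiyan and first obtained in 2026. Beyond calculus and linear algebra, the proof uses only John's classical optimality conditions.
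\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{user} who cannot demonstrate a good robot motion can often still say in which direction the current motion should change. Jin, Murphey, Lu, and Mou \cite{jin} turn such directional corrections into a learning algorithm. The robot keeps a polytope $\Om_k\subset\mathbb{R}^r$ of candidate cost weights, plans with the center of the maximum volume ellipsoid (MVE) inscribed in it, and cuts the polytope through that center after each correction.

The main theorem of that work \cite[Theorem 1]{jin} states that, starting from a box $\Om_0\subseteq[-R,R]^r$, the termination condition
\begin{equation}\label{eq_stop}
\vol(\Om_k)\leq(2\epsilon)^r
\end{equation}
is met after at most
\begin{equation}\label{eq_K}
K=\frac{r\log(R/\epsilon)}{-\log(1-1/r)}
\end{equation}
iterations. We take $K$ to be rounded up, as it is in the examples of \cite{jin}. The proof given there iterates the inequality
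\begin{equation}\label{eq_false}
\vol(\Om_k)\leq(1-1/r)\vol(\Om_{k-1}),
\end{equation}
which is quoted as \cite[Lemma 4]{jin} and attributed to \cite{tke}. Any attempt to simplify this proof meets two obstacles.

First, (\ref{eq_false}) does not hold. The contraction proved in \cite{tke} concerns the inscribed ellipsoid. The polytope itself can lose an exponentially small fraction of its volume in one iteration.

Second, the theorem is false as stated. For $r=2$, admissible corrections can keep the algorithm running for more than $K$ iterations, and this happens for arbitrarily small $\epsilon$.

We therefore prove a corrected theorem, including the geometric inequalities behind it, and then recover (\ref{eq_K}) in an explicit range.

\subsection{Related Work}

\subsubsection{Cuts Through the MVE Center}
Measuring progress by the volume of the MVE is the idea of Tarasov, Khachiyan, and Erlikh \cite{tke}. Using an intermediate ellipsoid, they proved the contraction factor $8/9$ and refined it to $0.843$; see the account in \cite{zzl}. Khachiyan \cite{kh} gave a proof of the factor $0.844\ldots$ and conjectured that $\sqrt e/2=0.824\ldots$ is the best factor independent of the dimension.

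Recently, Zhou, Zou, and Liu \cite{zzl} proved this conjecture using two nested intermediate ellipsoids, operator monotonicity, and a rank-one estimate for traces of fractional powers. Zhou \cite{zhou} then found the best factor in each dimension. That proof builds a dual certificate from John's contact vectors and estimates its determinant in three dimension regimes. These two papers are the closest to our Lemma~\ref{lem_cut}. We start from the contact vectors, as \cite{zhou} does, but we only need to sum one scalar inequality over them.

\subsubsection{Volume of the Search Space}
A convex body lies in the $r$-fold dilate of its MVE \cite{john}. Combined with a contraction factor, this gives iteration bounds of order $r\log(rR/\epsilon)$; compare \cite[Section 9.6]{lattimore}. Ball \cite{ball91} showed that simplices maximize the ratio between the volume of a body and that of its MVE, which removes the $r$ inside the logarithm. Our Lemma~\ref{lem_vol} is a slightly weaker form of his theorem, and its proof is Barthe's transport argument \cite{barthe}. We claim no novelty for that lemma. The failure of (\ref{eq_false}) is related to Huang's result \cite{huang} that the MVE center can be far from the center of mass.

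\subsection{Contributions}

\begin{itemize}
\item[(I)] We give an elementary proof of the factor $\sqrt e/2$ (Lemma~\ref{lem_cut}) and deduce a termination bound for all $r$ and $\epsilon$ (Theorem~\ref{thm_main}). For $\epsilon\leq R/2$, it has the optimal order $r\log(R/\epsilon)$.
\item[(II)] We recover the bound $\lceil K\rceil$ for $r\geq6$ below explicit thresholds on $\epsilon$, and the bound $\lceil7K\rceil$ for all $r\geq2$ (Corollary~\ref{cor_K}). We disprove the bound $\lceil K\rceil$ for $r=2$ (Proposition~\ref{prop_false}). Remark~\ref{rem_open} lists the cases that we leave undecided.
\end{itemize}

Section~\ref{sec_problem} states the problem, and Section~\ref{sec_alg} recalls the algorithm. Section~\ref{sec_conv} contains the convergence proof. Section~\ref{sec_ex} gives the counterexamples, and Section~\ref{sec_end} concludes.

\section{Problem Formulation}\label{sec_problem}

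The setting is that of \cite{jin}. A robot obeys $\bx_{t+1}=\bs f(\bx_t,\bu_t)$ from a given state $\bx_0$. The cost of an input sequence $\bu=\bu_{0:T}$ is
\begin{equation}\label{eq_cost}
J(\bu,\bth)=\sum\nolimits_{t=0}^{T}\bth\tran\bs\phi(\bx_t,\bu_t)+h(\bx_{T+1}),
\end{equation}
where $\bs f$, $\bs\phi$, and $h$ are differentiable and $\bth\in\mathbb{R}^r$. The user has an unknown weight vector $\bth^*$.

At iteration $k$, the robot holds a guess $\bth_k$ and executes a local minimizer $\bu^{\bth_k}$ of $J(\cdot,\bth_k)$. The user replies with a (possibly averaged) correction $\bar{\bs a}_k$. It is assumed to be \emph{admissible}, meaning that
\begin{equation}\label{eq_adm}
\ip{\nabla_{\bu}J(\bu^{\bth_k},\bth^*),\bar{\bs a}_k}<0 .
\end{equation}

The initial search space $\Om_0\subseteq[-R,R]^r$ is an axis-parallel box with nonempty interior that contains $\bth^*$. The \textbf{problem of interest} is to bound the number of iterations until (\ref{eq_stop}) holds, for all admissible corrections. We assume $0<\epsilon<R$, since otherwise (\ref{eq_stop}) holds at $k=0$.

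\section{Algorithm Outline and its Geometry}\label{sec_alg}

\subsection{The Cut Produced by a Correction}

The analysis needs only the following property of a correction, which also appears in \cite[Lemmas 1 and 2]{jin}.

\begin{lemma}\label{lem_plane}
The function $g_k(\bth)=\ip{\nabla_{\bu}J(\bu^{\bth_k},\bth),\bar{\bs a}_k}$ is affine and nonconstant, with $g_k(\bth_k)=0$ and $g_k(\bth^*)<0$.
\end{lemma}

\begin{proof}
It is affine because (\ref{eq_cost}) is affine in $\bth$. It vanishes at $\bth_k$ because the gradient vanishes at a local minimizer. It is negative at $\bth^*$ by (\ref{eq_adm}), and so it is nonconstant.
\end{proof}

\subsection{Outline of the Algorithm}

Let $\ball$ be the closed unit ball of $\mathbb{R}^r$. We write ellipsoids as $\bd+B\ball$ with $B$ symmetric positive definite, so that their volume is proportional to $\det B$. Let $\bd_k+B_k\ball$ be the MVE of the closure of $\Om_k$. Iteration $k$ of the algorithm of \cite{jin} has three steps.

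\smallskip
\emph{Step 1:} Set $\bth_k=\bd_{k-1}$.

\emph{Step 2:} Execute $\bu^{\bth_k}$ and receive $\bar{\bs a}_k$.

\emph{Step 3:} Set $\Om_k=\Om_{k-1}\cap\{\bth\,|\,g_k(\bth)<0\}$.
\smallskip

By Lemma~\ref{lem_plane}, Step 3 retains $\bth^*$ and is a \emph{central cut}: it keeps one side of a hyperplane through the MVE center. In particular, every $\Om_k$ has nonempty interior. From now on we identify $\Om_k$ with its closure, which has the same volume.

\section{Convergence Analysis}\label{sec_conv}

In this section, we show that $\det B_k$ contracts at every iteration and that it controls $\vol(\Om_k)$. Both facts come from the optimality conditions of the MVE.

\subsection{Optimality Conditions of the MVE}

We use John's theorem \cite{john,ball92} in the following form. A convex body $\Om\subset\mathbb{R}^r$ has a unique MVE. If this MVE is $\ball$, there are finitely many unit vectors $\bv_i$ and weights $\lambda_i>0$ such that $\ip{\bv_i,\bth}\leq1$ for all $\bth\in\Om$ and
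\begin{equation}\label{eq_john}
\sum\nolimits_i\lambda_i\bv_i=\bs0,\qquad
\sum\nolimits_i\lambda_i\bv_i\bv_i\tran=I .
\end{equation}

Thus $\sum_i\lambda_i\ip{\bv_i,M\bv_i}=\tr M$ for every matrix $M$, and in particular $\sum_i\lambda_i=r$. Let $A$ be symmetric positive definite. Concavity of the logarithm, applied in an eigenbasis of $A$, gives $\ip{\bv_i,(\log A)\bv_i}\leq\log\ip{\bv_i,A\bv_i}$. Taking $M=\log A$, we obtain
\begin{equation}\label{eq_jensen}
\log\det A\leq\sum\nolimits_i\lambda_i\log\ip{\bv_i,A\bv_i}.
\end{equation}

\subsection{Contraction of the MVE}

Define $\delta=\log2-\frac12=0.1931\ldots$, so that $e^{-\delta}=\sqrt e/2$. The idea of the next proof is to bound each logarithm in (\ref{eq_jensen}) by a linear plus a quadratic function of $\bv_i$, because (\ref{eq_john}) sums such functions exactly.

\begin{lemma}\label{lem_cut}
A central cut of a convex body $\Om$ multiplies the volume of its MVE by at most $e^{-\delta}$.
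\end{lemma}

\begin{proof}
Choose affine coordinates in which the MVE of $\Om$ is $\ball$. Let $\bd+A\ball$ be the MVE after the cut. Then $\det A\leq1$. The origin is not interior to this ellipsoid, so $\norm{A^{-1}\bd}\geq1$.

We may assume $\norm{A^{-1}\bd}=1$. Indeed, let $A_t=(1-t)I+tA$ for $t\in[0,1]$. The ellipsoid $t\bd+A_t\ball$ lies in $\Om$ by convexity, and $\det A_t\geq(\det A)^t\geq\det A$. By continuity, $\norm{A_t^{-1}t\bd}=1$ for some $t$, and we pass to that ellipsoid. We now have $\bd+A\ball\subseteq\Om$ and $\bd=A\bz$ for a unit vector $\bz$.

Fix $\bv=\bv_i$, and put
\[
s=\ip{\bd,\bv}=\ip{\bz,A\bv},\qquad
y=\tfrac12\ip{\bz,\bv}\in[-\tfrac12,\tfrac12].
\]
Containment in $\Om$ gives $\norm{A\bv}\leq1-s$. Hence the component of $A\bv$ orthogonal to $\bz$ has squared length at most $1-2s$. That of $\bv$ has squared length $1-4y^2$. The Cauchy--Schwarz and AM--GM inequalities give
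\begin{align*}
\ip{\bv,A\bv}
&\leq2ys+\frac{(1+y)(1-2s)}{2}+\frac{1-4y^2}{2(1+y)}\\
&=(1-y)\Big(1-s+\frac{2y-y^2}{2(1-y^2)}\Big).
\end{align*}
Taking logarithms and using $\log(1+x)\leq x$, we get
\begin{equation}\label{eq_point}
\log\ip{\bv,A\bv}\leq-s+G(y),
\end{equation}
where
\[
G(y)=\log(1-y)+\frac{2y-y^2}{2(1-y^2)} .
\]
Here $G(0)=0$, $G(\frac12)=-\delta$, and $G'(y)=-y\,p(y)$ with
\[
p(y)=\frac{2-2y-y^2}{(1-y^2)^2},\qquad
p'(y)=-2\,\frac{(1-y)^3+2y^3}{(1-y^2)^3}.
\]
Thus $p$ decreases on $[-\frac12,\frac12]$, and so
\begin{align*}
G(y)&=-y^2\int_0^1t\,p(ty)\,dt\\
&\leq-y^2\int_0^1t\,p(t/2)\,dt=4y^2G(\tfrac12).
\end{align*}
Substituting this into (\ref{eq_point}) yields
\begin{equation}\label{eq_key}
\log\ip{\bv_i,A\bv_i}\leq-\ip{\bd,\bv_i}-\delta\ip{\bz,\bv_i}^2 .
\end{equation}
Multiply (\ref{eq_key}) by $\lambda_i$ and sum over $i$. By (\ref{eq_john}) the right side sums to $-\delta$, and (\ref{eq_jensen}) gives $\log\det A\leq-\delta$.
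\end{proof}

\subsection{From the MVE to the Search Space}

\begin{lemma}[after \cite{ball91,barthe}]\label{lem_vol}
If a convex body $\Om\subset\mathbb{R}^r$ has MVE $\bd+B\ball$, then $\vol(\Om)\leq e^r\det B$.
\end{lemma}

\begin{proof}
Again we may assume that the MVE is $\ball$. Define $\psi:(0,\infty)\to\mathbb{R}$ by $\int_{-\infty}^{\psi(s)}e^{-\pi t^2}dt=1-e^{-s}$, so that
\[
\psi'(s)\,e^{-\pi\psi(s)^2}=e^{-s}.
\]
For $\bth$ interior to $\Om$, put $s_i=1-\ip{\bv_i,\bth}>0$. Then $\sum_i\lambda_is_i=r$. The map $\bs F(\bth)=-\sum_i\lambda_i\psi(s_i)\bv_i$ has the positive definite Jacobian $M=\sum_i\lambda_i\psi'(s_i)\bv_i\bv_i\tran$. Its domain is convex, so it is injective. By Cauchy--Schwarz and (\ref{eq_john}),
\[
\norm{\bs F}^2=-\sum_i\lambda_i\psi(s_i)\ip{\bv_i,\bs F}
\leq\Big(\sum_i\lambda_i\psi(s_i)^2\Big)^{1/2}\norm{\bs F}.
\]
Applying (\ref{eq_jensen}) to $M^{-1}$ and then $\log x\leq x-1$ gives
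\begin{align*}
&\sum\nolimits_i\lambda_i\log\psi'(s_i)-\log\det M\\
&\qquad\leq\sum\nolimits_i\lambda_i\big(\psi'(s_i)\ip{\bv_i,M^{-1}\bv_i}-1\big)\\
&\qquad=\tr(MM^{-1})-r=0 .
\end{align*}
The two estimates combine to
\[
e^{-\pi\norm{\bs F}^2}\det M
\geq\prod\nolimits_i\big(\psi'(s_i)e^{-\pi\psi(s_i)^2}\big)^{\lambda_i}=e^{-r}.
\]
Integrate over the interior of $\Om$. After a change of variables, the integral of the left side is at most $\int_{\mathbb{R}^r}e^{-\pi\norm{\bs w}^2}d\bs w=1$. Hence $\vol(\Om)\leq e^r$.
\end{proof}

\subsection{Exponential Convergence and Termination}

\begin{theorem}\label{thm_main}
For every $r\geq1$ and all admissible corrections,
\begin{equation}\label{eq_rate}
\vol(\Om_k)\leq\Big(\frac e2\Big)^r\Big(\frac{\sqrt e}{2}\Big)^k\vol(\Om_0).
\end{equation}
Hence (\ref{eq_stop}) holds after at most $\lceil K_*\rceil$ iterations, where
\begin{equation}\label{eq_Kstar}
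K_*=\frac{r\log\big(eR/(2\epsilon)\big)}{\log2-\frac12}.
\end{equation}
\end{theorem}

\begin{proof}
The length of the $i$th row of $B_0$ is at most half the $i$th side of the box $\Om_0$. Hadamard's inequality therefore gives $\det B_0\leq2^{-r}\vol(\Om_0)$. By Lemmas~\ref{lem_vol} and~\ref{lem_cut},
\[
\vol(\Om_k)\leq e^r\det B_k\leq e^{r-\delta k}\det B_0,
\]
which proves (\ref{eq_rate}). The right side of (\ref{eq_rate}) is at most $(eR)^re^{-\delta k}$, and this is at most $(2\epsilon)^r$ once $k\geq K_*$.
\end{proof}

We now compare this result with the bound stated in \cite{jin}.

\begin{corollary}\label{cor_K}
Let $r\geq2$. The algorithm always terminates within $\lceil7K\rceil$ iterations. It terminates within $\lceil K\rceil$ iterations in each of the following cases:
\begin{itemize}
\item[(a)] $r\geq8$ and $\epsilon\leq2^{-8/r}R$, which includes all $\epsilon\leq R/2$;
\item[(b)] $r=7$ and $\epsilon\leq R/4$, or $r=6$ and $\epsilon\leq R/200$;
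\item[(c)] $\epsilon\geq2^{-1/r}R$.
\end{itemize}
\end{corollary}

\begin{proof}
The first cut passes through the center of the box and halves its volume. This settles both assertions in case (c).

Put $L=r\log(R/\epsilon)$ and $\ell=-\log(1-1/r)$. Both $\ell$ and $r\ell$ decrease as $r$ grows, and
\begin{equation}\label{eq_ratio}
\frac{K_*}{K}=\frac1\delta\Big(\ell+(1-\log2)\frac{r\ell}{L}\Big).
\end{equation}
Outside case (c) we have $L>\log2$. Comparing with $r=2$ then bounds (\ref{eq_ratio}) by $(2-\log2)/\delta<7$.

For $r\geq6$ we have $\ell<\delta$. The ratio (\ref{eq_ratio}) is then at most $1$ exactly when
\[
L\geq(1-\log2)\,r\ell/(\delta-\ell).
\]
The right side decreases with $r$. For $r=6,7,8$ it is below $31.1$, $8.5$, and $5.5$, respectively. These numbers are smaller than $6\log200$, $7\log4$, and $8\log2$, which proves (a) and (b).
\end{proof}

\begin{remark}\label{rem_open}
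For $r\geq3$ outside cases (a)--(c), Corollary~\ref{cor_K} gives only $\lceil7K\rceil$. We do not decide whether $\lceil K\rceil$ is valid throughout that range. For $r\geq8$, the range consists of the coarse tolerances $2^{-8}<(\epsilon/R)^r<\frac12$.
\end{remark}

\begin{remark}
For $r\geq2$, Zhou \cite[Theorem 1]{zhou} proves Lemma~\ref{lem_cut} with the smaller factor $\frac12(r/(r-1))^{(r-1)/2}$. If that result is used in (\ref{eq_rate}), the same calculation also gives $\lceil K\rceil$ for $r=5$ and $\epsilon\leq R/18$. For the two simulations of \cite{jin}, where $\epsilon=0.1$ and $\Om_0=[0,5]^4$ or $[0,4]^5$, it gives $54$ and $67$ iterations. The budgets of $55$ and $83$ used there are therefore sufficient.
\end{remark}

\section{Examples}\label{sec_ex}

In this section, we show that (\ref{eq_K}) and (\ref{eq_false}) fail on actual runs of the algorithm. All examples use one robot, with $T=0$, $\bx_0=\bs0\in\mathbb{R}^r$, and
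\[
\bs f(\bx,\bu)=\bx+\bu,\quad
\bs\phi(\bx,\bu)=-\bu,\quad
h(\bx)=\tfrac12\norm{\bx}^2 .
\]
Then $\bu^{\bth_k}=\bth_k$ and $g_k(\bth)=\ip{\bth_k-\bth,\bar{\bs a}_k}$. Any finite sequence of central cuts is therefore produced by suitable corrections. These corrections are all admissible if $\bth^*$ is chosen in the interior of the last search space. Throughout, $\Om_0=[-R,R]^r$.

As a first example, cuts orthogonal to a coordinate axis always leave a box of half the volume. Thus $r\log_2(R/\epsilon)$ iterations can be necessary, and (\ref{eq_Kstar}) has the optimal order for $\epsilon\leq R/2$.

\subsection{Two Weights}

\begin{proposition}\label{prop_false}
Let $r=2$, let $k\geq2$ be an integer, and let $\epsilon=2^{-k/2}R$, so that $K=k$. There is a run with admissible corrections in which $\vol(\Om_K)>(2\epsilon)^2$.
\end{proposition}

\begin{proof}
The first cut follows a diagonal of the square and leaves a triangle. We show that two central cuts can turn any triangle first into a trapezoid with $5/9$ of its area, and then into a triangle with $2/7$ of its area.

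By affine invariance, take the vertices $(0,0)$, $(1,0)$, $(0,1)$ in coordinates $(x,y)$. The MVE is unique, so its center is fixed by all affine symmetries of the triangle and equals $(\frac13,\frac13)$. Keep the side $y<\frac13$. This is a trapezoid of area $5/18$.

The MVE of the trapezoid touches both parallel sides. Indeed, maximizing $\log\det B$ over inscribed ellipses is a convex program, so an inactive constraint could be deleted without changing the optimum. Deleting the top side gives the MVE of the triangle, which does not fit in the trapezoid. Deleting the bottom side admits arbitrarily large ellipses.

The center therefore has $y=\frac16$. The symmetry $(x,y)\mapsto(1-x-y,y)$ gives $x=\frac5{12}$. The line through this center and $(1,0)$ meets the left side at $(0,\frac27)$. The part below it is a triangle of area $1/7$, as required.

Repeating these two cuts gives, for $j\geq0$,
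\[
\frac{\vol(\Om_{2j+1})}{(2R)^2}=\frac12\Big(\frac27\Big)^j,\qquad
\frac{\vol(\Om_{2j+2})}{(2R)^2}=\frac5{18}\Big(\frac27\Big)^j .
\]
Both $2/7$ and $5/18$ exceed $1/4$. Hence, for $k\geq2$, we have $\vol(\Om_k)>2^{-k}(2R)^2=(2\epsilon)^2$.
\end{proof}

\subsection{Many Weights}

The one-step inequality (\ref{eq_false}) also fails in large dimensions. Note first that the MVE center of a product of convex bodies is the tuple of their MVE centers. Indeed, an inscribed ellipsoid projects into each factor, and $\det B^2$ is at most the product of the determinants of the diagonal blocks of $B^2$ (Fischer's inequality). The block-diagonal matrix built from the MVEs of the factors is therefore optimal.

Let $r=2m$. Cutting one pair of coordinates at a time, we reach after $2m$ iterations an affine image of the product of $m$ copies of the trapezoid above. Its MVE center has heights $y_1=\dots=y_m=\frac16$. For a uniform random point, the heights are independent, lie in $[0,\frac13]$, and have mean
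\[
\frac{18}{5}\int_0^{1/3}y(1-y)\,dy=\frac16-\frac1{90}.
\]
By Hoeffding's inequality, the central cut that keeps $\sum_jy_j<m/6$ removes at most a fraction $e^{-r/900}$ of the volume. For large $r$ this is far below $1/r$, which explains why the proof of Theorem~\ref{thm_main} tracks $\det B_k$.

\section{Conclusion}\label{sec_end}

The termination theorem of \cite{jin} is false for two weights, and the one-step volume reduction used to prove it also fails in large dimensions. Nevertheless, the algorithm terminates within $\lceil5.18\,r\log(eR/(2\epsilon))\rceil$ iterations. For $r\geq8$ and $\epsilon\leq R/2$, this implies the original bound and improves it by a factor of order $r$. The proof sums the scalar inequality (\ref{eq_key}) over John's contact vectors and applies one classical change of variables. Whether the original bound holds for every $r\geq3$ and every $\epsilon$ is left open.

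\begin{thebibliography}{11}

\bibitem{jin}
W.~Jin, T.~D. Murphey, Z.~Lu, and S.~Mou, ``Learning from human directional corrections,'' \emph{IEEE Trans. Robot.}, 2023, arXiv:2011.15014.

\bibitem{tke}
S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Dokl.}, vol.~37, pp.~226--230, 1988.

\bibitem{zzl}
L.~Zhou, H.~Zou, and T.~Liu, ``A spectral proof of Khachiyan's ellipsoid conjecture,'' arXiv:2609.28447, 2026.

\bibitem{kh}
L.~G. Khachiyan, ``An inequality for the volume of inscribed ellipsoids,'' \emph{Discrete Comput. Geom.}, vol.~5, pp.~219--222, 1990.

\bibitem{zhou}
L.~Zhou, ``Sharp volume contraction of a centrally cut John ellipsoid,'' arXiv:2611.29323, 2026.

\bibitem{john}
F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Courant Anniversary Volume}. New York: Interscience, 1948, pp.~187--204.

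\bibitem{lattimore}
T.~Lattimore, ``Bandit convex optimisation,'' arXiv:2402.06535, 2024.

\bibitem{ball91}
K.~Ball, ``Volume ratios and a reverse isoperimetric inequality,'' \emph{J. London Math. Soc.}, vol.~44, pp.~351--359, 1991.

\bibitem{barthe}
F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, pp.~335--361, 1998.

\bibitem{huang}
H.~Huang, ``John ellipsoid and the center of mass of a convex body,'' arXiv:1605.06881, 2016.

\bibitem{ball92}
K.~Ball, ``Ellipsoids of maximal volume in convex bodies,'' \emph{Geom. Dedicata}, vol.~41, pp.~241--250, 1992.

\end{thebibliography}

\end{document}
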